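# ETH Lower Bounds for the Point Algebra over Partially Ordered Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwata and Yoshida solved the maximum constraint satisfaction problem over the point algebra in $O(2.69^n)$ time, for $n$ variables and polynomially bounded weights. We show that, under the Exponential Time Hypothesis (ETH), no such algorithm exists once time points may be incomparable.

With only the constraints "$x$ precedes $y$" and "$x$ and $y$ are incomparable", and with weights at most $n^2$, ETH excludes time $2^{o(n^2/\log n)}$. The same bound holds for unweighted Maximum Transitive Subgraph. Thus exhaustive search is optimal up to a logarithmic factor in the exponent. For pure dynamic programming with real weights, we prove the tight bound $2^{\Theta(n^2)}$ unconditionally.

For deciding satisfiability over the full point algebra of partial orders, we show that ETH excludes time $2^{o(n\log n)}$. This matches the known algorithms up to the constant in the exponent. Finally, we observe that an $O^*(2^n)$-time algorithm for the original problem with polynomial weights would beat split-and-list for difference equations modulo 3, even if $\omega=2$.

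**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** Point Algebra, Partially Ordered Time, Exact Algorithms, Exponential Time Hypothesis

## 1 Introduction

The point algebra describes events by the constraints $(x<y)$, $(x\le y)$, $(x\ne y)$ and $(x=y)$. In Max-PA, we place $n$ events on a line so that the total weight of the satisfied constraints is as large as possible. There are $2^{\Theta(n\log n)}$ placements. Nevertheless, dynamic programming solves the problem in $O^*(3^n)$ time, and Iwata and Yoshida [8] improved this to $O^*(3^{\frac{\log5}{\log6}n})=O(2.69^n)$ for polynomially bounded weights.

In parallel and distributed computation, time is only partially ordered, and the point algebra has a further basic relation $(x\parallel y)$, incomparability [2]. We call the resulting maximization problem Max-POT and the satisfiability problem Sat-POT. If an instance uses only the four constraints above, passing to a linear extension loses nothing, so the algorithm of [8] still applies. We ask whether that algorithm can be extended to handle incomparability, and we give a strong negative answer.

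First, we show that Max-POT has no $2^{o(n^2/\log n)}$-time algorithm under ETH. This holds with the constraints $(x<y)$ and $(x\parallel y)$ alone, for which satisfiability is decided by computing a transitive closure. Exhaustive search takes $2^{O(n^2)}$ time. Hence one additional relation moves the problem from single-exponential time to nearly brute force.

The proof represents a graph of maximum degree three with $\Theta(n^2/\log n)$ vertices by the *arcs* of an $n$-vertex digraph. A missing arc $(a,c)$ forbids choosing both $(a,b)$ and $(b,c)$, simultaneously for all $b$. We use this to run many independent copies of a switching network on the same points. We do not remove the factor $\log n$ under ETH. We do remove it, without any hypothesis, for dynamic programs that use only $\max$ and $+$.

Next, we show that Sat-POT has no $2^{o(n\log n)}$-time algorithm under ETH. Eriksson and Lagerkvist [5] solved this problem in $O^*((0.26n)^n)$ time, so their exponent is optimal up to a constant factor. The proof stores data in permutations of tokens along the diagonals of a square board. A partial order can impose monotone inequalities between the row and the column of a token, and a counting argument turns these inequalities into equalities.

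Finally, we return to linear time. Two special cases of Max-PA, Correlation Clustering and Maximum Acyclic Subgraph, can be solved in $O^*(2^n)$ time [8]. By a short reduction, Max-PA with polynomial weights is as hard as maximizing the number of satisfied difference equations modulo 3. For the latter problem, split-and-list [18] gives the base $3^{\omega/3}>2.08$, where $\omega\ge2$ is the matrix product exponent. This is a barrier to reaching base 2, not a consequence of ETH.

### 1.1 Related Works

Broxvall and Jonsson [2] classified the tractable fragments of Sat-POT, which is NP-complete in general. Maximum Transitive Subgraph is NP-hard by a result of Yannakakis [19], and Weller et al. [17] studied the parameterized complexity of making a digraph transitive. As far as we know, no superexponential lower bound in $n$ was known for any of these problems or for Max-POT.

Over linear time, Kim and Gonçalves [10] excluded $2^{o(n\log n)}$-time algorithms under ETH for ordering constraints of arity four. All our constraints are binary. Among graph problems, Kowalik and Socała [12] excluded time $2^{o(n^2)}$ for List Edge Coloring, where each edge carries a list of colors. Our bound for Maximum Transitive Subgraph needs no input besides the digraph.

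We use several ideas from earlier reductions. Routing a sparse instance through a fixed graph, at a logarithmic loss, appears in the work of Marx [15]. Curticapean et al. [3] use Beneš networks for this purpose. Packing logarithmically many variables into one is used by Lokshtanov et al. [14] and Cygan et al. [4], and the latter also guess multiplicities to turn a mapping into a bijection. Our bound for dynamic programming applies a theorem of Korhonen [11].

### 1.2 Organization

Section 2 defines the problems. Section 3 proves the lower bounds for Max-POT, and Section 4 proves the lower bound for Sat-POT. Section 5 contains the reduction to Max-PA. These three sections can be read independently.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms have base 2 unless stated otherwise, and $O^*$ suppresses polynomial factors. The independence number of a graph $G$ is $\alpha(G)$.

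Two elements of a partially ordered set (poset) are in exactly one of the relations $<$, $=$, $>$ and $\parallel$. A *constraint* on two variables specifies a set of allowed relations. We write $(x\lessgtr y)$ for the constraint that allows $<$ and $>$. A set $S$ of arcs is *transitive* if $(a,b),(b,c)\in S$ implies $(a,c)\in S$.

**Max-POT**
**Input:** A set $V$ of $n$ variables, and constraints with positive integer weights.
**Output:** A poset and a map from $V$ to it that maximize the weight of the satisfied constraints.

**Sat-POT**
**Input:** A set $V$ of $n$ variables, and constraints.
**Output:** Whether some map from $V$ to some poset satisfies every constraint.

**Maximum Transitive Subgraph**
**Input:** A digraph with $n$ vertices.
**Output:** A largest transitive subset of its arcs.

Max-PA is the variant of Max-POT in which the poset must be linearly ordered.

ETH states that, for some $\delta>0$, 3-SAT with $N$ variables cannot be solved in $O^*(2^{\delta N})$ time. We use two standard consequences.

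▶ **Lemma 1** ([4, 7, 9]). *Under ETH, neither Independent Set on $N$-vertex graphs of maximum degree three, nor 3-Coloring on $N$-vertex graphs of maximum degree four, can be solved in $2^{o(N)}$ time.*

## 3 Lower Bounds for Max-POT

The main result of this section is the following.

▶ **Theorem 2.** *Under ETH, neither of the following problems can be solved in $2^{o(n^2/\log n)}$ time:*

1. *Maximum Transitive Subgraph on acyclic digraphs;*
2. *Max-POT with only constraints $(x<y)$ and $(x\parallel y)$, of weights at most $n^2$.*

We first describe digraphs whose transitive subgraphs correspond to independent sets. This already gives the bound for dynamic programming. Then we show how to encode an arbitrary graph of maximum degree three in such a digraph.

### 3.1 Transitive Subgraphs and Independent Sets

A *skeleton* is an acyclic digraph $T$ with at most one directed path between any two nodes. Its nodes, called *layers*, are disjoint finite sets of *points*. An ordered pair of points $(a,c)$ has *span* $s$ if $T$ has a path with $s$ arcs from the layer of $a$ to the layer of $c$. If $(a,b)$ and $(b,c)$ have spans $s$ and $s'$, then $(a,c)$ has span $s+s'$.

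Let $P$ be a set of pairs of span 1, and let $F$ be a set of pairs of span 2. The digraph $D(T,P,F)$ has the points as vertices. Its arcs are the pairs in $P$ and the *long arcs*, which are all pairs of span at least 2 that are not in $F$. This digraph is acyclic.

The *conflict graph* $\Gamma$ has vertex set $P$. It has an edge between $(a,b)$ and $(b,c)$ whenever $(a,c)\in F$.

▶ **Lemma 3.** *If $S$ is a transitive set of arcs of $D(T,P,F)$, then $S\cap P$ is independent in $\Gamma$. Conversely, any independent set of $\Gamma$, together with all long arcs, is transitive. Thus a largest transitive set has size $\alpha(\Gamma)$ plus the number of long arcs.*

**Proof.** The first claim holds because pairs in $F$ are not arcs.

For the second, take two chosen arcs $(a,b)$ and $(b,c)$. If both lie in $P$, then $(a,c)$ has span 2, and it lies outside $F$ by independence. Otherwise $(a,c)$ has span at least 3. In both cases it is a long arc. ◀

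### 3.2 Pure Dynamic Programming

A *$(\max,+)$-circuit* has variables and the constant 0 as inputs, and binary gates $\max$ and $+$. The $O^*(3^n)$-time dynamic program in [8] gives such a circuit for Max-PA, with weights of either sign on the constraints $(x<y)$. The corresponding function for partially ordered time is
$$M_n(w)=\max_{\prec}\ \sum_{x\prec y}w_{xy},$$
where $\prec$ ranges over the strict partial orders on $[n]$.

▶ **Theorem 4.** *The smallest $(\max,+)$-circuit that computes $M_n(w)$ for all real $w$ has $2^{\Theta(n^2)}$ gates.*

**Proof.** Listing all partial orders gives the upper bound. For the lower bound, we use the following theorem of Korhonen [11]. If a graph has treewidth $t$ and maximum degree $d$, then every $(\max,+)$-circuit that computes the maximum weight of an independent set, for all vertex weights, has $2^{\Omega(t/d)}$ gates.

Let $H$ be a 3-regular graph with $m=\Theta(n)$ vertices, $5m\le n$, whose spectral gap is bounded below by a positive constant (see [6]). Take the skeleton $L_1\to L_2\to L_3\to L_4$, where $L_1,L_4$ are copies of $E(H)$ and $L_2,L_3$ are copies of $V(H)$. It has $5m$ points. Let $P$ contain all pairs of span 1, and let
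$$F=\{(e,c)\in L_1\times L_3: c\in e\}\ \cup\ \{(b,e)\in L_2\times L_4: b\in e\}.$$

Then $\Gamma$ is the Cartesian product $H\square H$, on the vertex set $L_2\times L_3$, with every edge subdivided once. The product is 6-regular and has the same spectral gap as $H$. Hence its balanced separators have size $\Omega(m^2)$, and $\Gamma$ has treewidth $\Omega(n^2)$.

In a circuit for $M_n$, set the weights of long arcs to 0, and let the weights of all non-arcs tend to $-\infty$. In the limit we can delete the gates of value $-\infty$. By Lemma 3, the remaining circuit computes the maximum weight of an independent set of $\Gamma$. It therefore has $2^{\Omega(n^2)}$ gates. ◀

### 3.3 A Switching Network

The conflict graph above is bipartite, and it has a fixed structure. To prove Theorem 2, we need to remove both restrictions. We use the following form of the Beneš network.

▶ **Lemma 5** ([1], see also [13]). *For every power of two $s\ge2$, there is a graph with $O(s\log s)$ vertices and edges, including $s$ inputs and $s$ outputs, in which every bijection from inputs to outputs is realized by vertex-disjoint paths. The graph and the paths can be found in time polynomial in $s$.*

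A *spider* consists of a vertex, its *center*, and one or more nontrivial paths that start at the center and are otherwise disjoint. The other ends of these paths are its *feet*.

▶ **Lemma 6.** *Let $r\ge2$ be a power of two, and suppose that each of $2r$ terminals is assigned a side, $-$ or $+$. There is a bipartite graph $B$, with sides $B^-$ and $B^+$ and with $O(r\log r)$ vertices, that contains the terminals on their assigned sides and has the following property.*

*For any disjoint nonempty sets $X_1,\dots,X_k$ of at most three terminals each, $B$ has an induced subgraph whose components are $k$ spiders. The $j$-th spider has its center in $B^-$, has $X_j$ as its set of feet, and contains no other terminal. Both $B$ and this subgraph can be found in polynomial time.*

**Proof.** Take the graph of Lemma 5 with $s=8r$. Add $2r$ centers, each adjacent to three outputs of its own. Subdivide every edge once. Put the old vertices in $B^-$ and the subdividing vertices in $B^+$. Attach each terminal to an input of its own, by a new path with one edge if its side is $+$ and with two edges otherwise.

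Given the sets $X_j$, route the inputs belonging to $X_j$ to outputs of the $j$-th center. Extend these paths to that center and to the terminals. This gives disjoint spiders.

Every edge of $B$ has an end that is a subdividing vertex or a new vertex of an attached path. Whenever we use such a vertex, we use all its edges. Hence the subgraph is induced. ◀

### 3.4 Placing the Vertices

Let $G$ have $N$ vertices, maximum degree three, and no isolated vertices. Replace each edge $uv$ by a path $u,e_1,e_2,e_3,e_4,v$, in either direction, and call the result $G'$. Each vertex of $G'$ has a *type* in $\mathbb Z_5$: the original vertices have type 0, and $e_i$ has type $i$.

Let $r$ be the least power of two such that $r\ge128$ and $N\le r^2L/128$, where $L=\log r$. For $i\in\mathbb Z_5$, put
$$V_i=\{i\}\times[r]\times[L],\qquad \operatorname{port}(i,p,l)=p.$$

A *placement* is a map $h$ that sends each vertex of type $i$ to a point of $V_i$. Let $(x,y)$ be an ordered pair of adjacent vertices of $G'$, of types $i$ and $i+\epsilon$, where $\epsilon=\pm1$. Its *label* is
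$$\bigl(h(x),\ \epsilon,\ \operatorname{port}(h(y))\bigr),$$
and its *kind* is $(i,\epsilon)$.

▶ **Lemma 7.** *A placement in which all labels are distinct can be found in polynomial time.*

**Proof.** Place the original vertices so that each point of $V_0$ receives at most $r/128$ of them. Then process the edges of $G$ one at a time. For the current edge, choose $h(e_1),\dots,h(e_4)$ independently and uniformly.

This creates ten labels, one of each kind. Labels of different kinds are different. We bound the probability that the new label of $(x,y)$ equals an earlier label of its kind.

- Suppose that neither $x$ nor $y$ has type 0. The label is uniform among $r^2L$ values, and at most $3N/2$ of these are in use.
- Suppose that $x$ has type 0. Then $h(x)$ is fixed, and the port is uniform among $r$ values. At most $3r/128$ labels start with $h(x)$.
- Suppose that $y$ has type 0. Then the port is fixed, and $h(x)$ is uniform among $rL$ values. Exactly $L$ points of $V_0$ have this port, so at most $3rL/128$ labels of this kind end with it.

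In each case the probability is at most $3/128$. Since $30/128<1$, some choice repeats no label. We find it by trying all $(rL)^4$ choices. ◀

### 3.5 The Reduction

▶ **Lemma 8.** *Given $G$ as above, we can construct in polynomial time a digraph $D(T,P,F)$ with $O(\sqrt{N\log N})$ vertices whose conflict graph is obtained from $G$ by replacing every edge with a path of odd length.*

**Proof.** Fix a placement $h$ as in Lemma 7.

*The skeleton.* We orient the five layers $V_i$ as
$$V_0\to V_1\to V_2\leftarrow V_3\to V_4\leftarrow V_0 .$$
For each $i$, take a graph $B_i$ from Lemma 6 with terminals $(\epsilon,p)\in\{\pm1\}\times[r]$. The terminal $(\epsilon,p)$ has side $-$ if $V_{i+\epsilon}\to V_i$, and side $+$ otherwise. Let $I_i$ and $O_i$ be the sets of non-terminals in $B_i^-$ and $B_i^+$, respectively. We add them as layers, with arcs $I_i\to V_i\to O_i$.

Two directed paths with the same ends would give an undirected cycle with exactly one source. The only undirected cycle of $T$ has two sources, $V_0$ and $V_3$. Thus $T$ is a skeleton. It has $O(r\log r)=O(\sqrt{N\log N})$ points.

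*The set $F$.* We map the points of the four layers adjacent to $V_i$ into $B_i$ by
$$\varphi_i(a)=\begin{cases}a&\text{if }a\in I_i\cup O_i,\\ (\epsilon,\operatorname{port}(a))&\text{if }a\in V_{i+\epsilon}.\end{cases}$$
Layers with an arc to $V_i$ are mapped into $B_i^-$, and layers with an arc from $V_i$ are mapped into $B_i^+$. The middle layer of any pair $(a,c)$ of span 2 is some $V_i$. We put $(a,c)$ in $F$ exactly when $\varphi_i(a)$ and $\varphi_i(c)$ are adjacent in $B_i$.

*The set $P$.* Fix $g\in V_i$. For every vertex $x$ of $G'$ with $h(x)=g$, let
$$X_x=\{\varphi_i(h(y)): y\text{ is a neighbor of }x\}.$$
Since all labels are distinct, these sets are disjoint and $|X_x|=\deg x$. Let $Q_g$ be the induced subgraph of $B_i$ that Lemma 6 gives for them. The set $P$ consists of the following pairs:

- $(a,g)$ for $a\in I_i\cap V(Q_g)$, and $(g,c)$ for $c\in O_i\cap V(Q_g)$, for all $i$ and all $g\in V_i$;
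- for each edge $xy$ of $G'$, the pair formed by $h(x)$ and $h(y)$, directed as in $T$. We call it the *link* of $xy$.

Different edges have different links, again because the labels are distinct.

*The conflict graph.* Fix $g\in V_i$, and map each pair of $P$ that contains $g$ to the image of its other end under $\varphi_i$. This is a bijection onto $V(Q_g)$. It sends pairs entering $g$ to $B_i^-$ and pairs leaving $g$ to $B_i^+$. Since $Q_g$ is induced, the conflicts between pairs $(a,g)$ and $(g,c)$ correspond exactly to the edges of $Q_g$.

A link has two ends in $\bigcup_iV_i$, and every other pair of $P$ has one. Hence $\Gamma$ is obtained from the disjoint union of all the graphs $Q_g$ as follows: for each edge $xy$ of $G'$, identify the corresponding feet of the spiders of $x$ and $y$. Thus $\Gamma$ is a subdivision of $G'$, and therefore of $G$.

*Parity.* Follow the path of $\Gamma$ that replaces an edge $uv$ of $G$. Record the side of the current vertex in the current graph $Q_g$. The side is $-$ at the start and at the end, since both vertices are centers. It changes along every edge.

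The side also changes when we pass from one spider to the next, because a link leaves one of its ends and enters the other. We pass five links, so the number of edges is odd. ◀

**Proof of Theorem 2.** Take an instance $G$ of Independent Set with maximum degree three. We may remove its isolated vertices. Let $D$ and $\Gamma$ be given by Lemma 8, and let $n$ be the number of vertices of $D$.

Replacing an edge by a path with three edges increases the independence number by exactly one [16]. Thus
$$\alpha(\Gamma)=\alpha(G)+\frac{|V(\Gamma)|-N}{2}.$$
By Lemma 3, a largest transitive subgraph of $D$ determines $\alpha(G)$. Since $n^2/\log n=O(N)$, the first claim follows from Lemma 1.

For the second claim, use the vertices of $D$ as variables. Add $(x<y)$ with weight 1 for each arc $(x,y)$. Add $(x\parallel y)$ with weight $n^2$ for each pair of nonadjacent vertices. An antichain satisfies all heavy constraints, and the light constraints have total weight less than $n^2$. So every optimal assignment satisfies all heavy constraints.

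Consider such an assignment, and let $S$ be the set of arcs whose constraints it satisfies. If $(a,b),(b,c)\in S$, then $a$ is placed below $c$, so $a$ and $c$ are adjacent in $D$. Since $D$ is acyclic, the arc between them is $(a,c)$, and it lies in $S$. Thus $S$ is transitive.

Conversely, a transitive set $S$ of arcs is a strict partial order. It satisfies all heavy constraints and $|S|$ light ones. Hence the two optima differ by a known constant. ◀

A digraph with $n$ vertices is described by $n^2$ bits, whereas a 3-regular graph with $N$ vertices needs $\Theta(N\log N)$ bits in general. So the size in Lemma 8 is optimal among constructions from which $G$ can be recovered.

## 4 Lower Bound for Sat-POT

The instances of Section 3 are hard only as optimization problems. With the constraint $(x\lessgtr y)$, even satisfiability needs superexponential time.

▶ **Theorem 9.** *Under ETH, Sat-POT cannot be solved in $2^{o(n\log n)}$ time, even with only constraints $(x<y)$, $(x\parallel y)$ and $(x\lessgtr y)$.*

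We reduce from 3-Coloring of a graph $G$ with $N$ vertices and maximum degree four. We assume that $N$ is large, and set
$$w=\left\lfloor\tfrac1{10}\log_3N\right\rfloor,\qquad K=3^w,\qquad R=K^3,\qquad \Delta=4w.$$
In particular, $R^2\le N^{3/5}$. We first spread the instance over an $R\times R$ board. Then we express it as a problem of placing tokens, and finally we encode the tokens in a partial order.

### 4.1 Bundles and Tracks

For every incident vertex $v$ and edge $e$, introduce a *half-edge* $(v,e)$ that takes a value in $\{1,2,3\}$. We impose two kinds of *tests*: half-edges with the same vertex must be equal, and half-edges with the same edge must differ. All tests can be passed if and only if $G$ is 3-colorable. Each half-edge occurs in at most four tests.

Assign the vertices evenly to the rows, so that each row has at most $A=4\lceil N/R\rceil$ half-edges. Assign the edges to columns one at a time. The half-edge $(v,e)$ goes to the cell in the row of $v$ and the column of $e$.

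At any time, fewer than $R/2$ cells of a row hold more than $2A/R$ half-edges. So for each edge we can choose a column in which both relevant cells hold at most $2A/R$. In the end, each cell holds $O(N/R^2)$ half-edges, and every test lies within a row or within a column.

In each cell, group the half-edges into at most $M=O(N/(wR^2))$ *bundles* of size at most $w$. A bundle takes a value in $\{1,2,3\}^w$, with unused coordinates ignored. Thus there are $K$ possible values. Two distinct bundles are *adjacent* if some test involves both. Each bundle is adjacent to at most $\Delta$ others.

Let $m=\lceil M/\Delta\rceil$. We give each bundle a *tag* $(t,j)\in[2\Delta]\times[m]$ so that bundles in one cell have different tags, and adjacent bundles have different values of $t$. A greedy choice works: fewer than $\Delta$ values of $t$ are exhausted in the cell, and at most $\Delta$ are used by neighbors.

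Add empty bundles until each cell has exactly one bundle with each tag. The total number of bundles is
$$2\Delta mR^2=O(N/w).$$

For a tag $(t,j)$, let $s_t=2\Delta K+t$. The board splits into maximal sequences of cells of the form
$$(\rho,c),\ (\rho+s_t,c+s_t),\ (\rho+2s_t,c+2s_t),\ \dots$$
There are at most $2Rs_t$ such sequences. Cut each into consecutive pieces of $K$ cells, with at most one shorter piece. The bundles with tag $(t,j)$ in one piece form a *track*.

Each tag has at most $R^2/K+2Rs_t=O(R^2/K)$ tracks. Hence there are $O(N/(wK))$ tracks in total.

▶ **Lemma 10.** *If two tracks contain a pair of adjacent bundles, one from each, then they have at most one row and at most one column in common.*

**Proof.** Their tags have different first coordinates, say $t>t'$. Two common rows, or two common columns, would give $s_ti=s_{t'}i'$ with $1\le i<i'<K$. Then $s_t/s_{t'}=i'/i>1+1/K$. But $s_t-s_{t'}<2\Delta$ and $s_{t'}>2\Delta K$, so $s_t/s_{t'}<1+1/K$. ◀

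### 4.2 Tokens

A *guess* specifies, for each track, the multiset of the values of its bundles. A track with $k\le K$ bundles has $\binom{k+K-1}{k}\le4^K$ such multisets. Thus there are $2^{O(N/w)}$ guesses.

Fix a guess. For a track with $k$ bundles, create $k$ *tokens* that carry the values in its multiset. For a token $a$, let $d_a$ be the column number minus the row number of the cells of its track. Let $\Lambda_a$ be the set of rows of those bundles in its track whose internal tests are passed by the value of $a$.

We define two graphs $E_1$ and $E_2$ on the tokens. Distinct tokens of the same track are joined in both graphs. Tokens $a,a'$ of different tracks are joined in $E_1$ if their tracks contain adjacent bundles $\beta,\beta'$ in a common row, and giving them the values of $a,a'$ fails a test between them. The graph $E_2$ is defined in the same way with columns.

A *solution* for the guess consists of integers $x_a,y_a$, for all tokens $a$, such that
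$$x_a\in\Lambda_a,\qquad y_a\in\Lambda_a+d_a,\qquad y_a\ge x_a+d_a,\tag{1}$$
$$x_a\ne x_{a'}\ \text{ for }aa'\in E_1,\qquad y_a\ne y_{a'}\ \text{ for }aa'\in E_2.\tag{2}$$

▶ **Lemma 11.** *The graph $G$ is 3-colorable if and only if some guess has a solution.*

**Proof.** Suppose that the bundles have values passing all tests, and take the corresponding guess. In each track, put the tokens bijectively on bundles with the same values. Let $(x_a,y_a)$ be the cell of $a$. Then (1) holds, and (2) holds within each track.

Now let $aa'\in E_1$ be an edge arising from bundles $\beta,\beta'$. By Lemma 10, their row is the only row common to the two tracks. So $x_a=x_{a'}$ would put $a$ on $\beta$ and $a'$ on $\beta'$, and a test would fail. The same argument applies to $E_2$.

Conversely, take a solution. Consider a track with $k$ bundles, and let $d$ be the common value of $d_a$ on it. By (1) and (2), the numbers $x_a$ enumerate its $k$ rows, and the numbers $y_a$ enumerate its $k$ columns. Therefore
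$$\sum_a(y_a-x_a-d)=0.$$
Every term is nonnegative, so every term is zero. Thus the cells $(x_a,y_a)$ define a bijection between the tokens and the bundles of the track.

Give each bundle the value of its token. Its internal tests are passed because $x_a\in\Lambda_a$. Any other test involves two bundles in a common row or column, and its failure would contradict (2). ◀

The graph $E_1\cup E_2$ has maximum degree less than $q=K+K^2\Delta$. We fix a proper coloring $\kappa$ of this graph with colors in $[q]$.

### 4.3 Encoding in a Partial Order

We construct a poset $\Pi$ as a union of chains
$$X_0,\dots,X_q,\qquad Y_0,\dots,Y_q,\qquad Z_d\quad(|d|<R).$$
Each chain $C$ consists of *markers* $\mu^C_p$ and *slots* $\sigma^C_p$, in the order
$$\mu_0^C<\sigma_1^C<\mu_1^C<\dots<\sigma_R^C<\mu_R^C.$$

To each element $u$ we assign an interval $[\operatorname{lo}(u),\operatorname{hi}(u)]$. It is $[p-1,p]$ for $\sigma^C_p$ and $[p-1,p+1]$ for $\mu^C_p$. Both endpoints are nondecreasing along each chain.

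For distinct chains, we define a *delay* $\delta$ by
$$\delta(X_i,X_j)=\delta(Y_i,Y_j)=0,\qquad \delta(X_i,Z_d)=-1,$$
$$\delta(Z_d,Y_j)=d-1,\qquad \delta(X_i,Y_j)=-R-1.$$
All other delays are $+\infty$. For three distinct chains we have $\delta(C,C'')\le\delta(C,C')+\delta(C',C'')$. The only case with a finite right side that is not an identity is $-R-1\le d-2$, which holds since $d>-R$.

For $u\in C$ and $v\in C'$ with $C\ne C'$, we put
$$u<v\iff \operatorname{hi}(u)+\delta(C,C')\le\operatorname{lo}(v).$$

▶ **Lemma 12.** *This relation, together with the orders of the chains, is a strict partial order. For $C\ne C'$ and $p,p'\in[R]$,*
$$\sigma^C_p<\sigma^{C'}_{p'}\iff \mu^C_{p-1}<\mu^{C'}_{p'}\iff p'>p+\delta(C,C').\tag{3}$$

**Proof.** The relation is irreflexive. Let $u<v<z$, with $u\in C$, $v\in C'$ and $z\in C''$. If $C=C'$ or $C'=C''$, then $u<z$ follows from the order of the chain and the monotonicity of the endpoints. Otherwise, since $\operatorname{lo}(v)<\operatorname{hi}(v)$,
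$$\operatorname{hi}(u)+\delta(C,C')+\delta(C',C'')<\operatorname{lo}(z).$$
If $C\ne C''$, the triangle inequality gives $u<z$. If $C=C''$, then the delays in both directions are finite, so both are zero. Hence $\operatorname{hi}(u)<\operatorname{lo}(z)$, and $u$ precedes $z$ in $C$.

For (3), note that $\operatorname{hi}(\sigma^C_p)=\operatorname{hi}(\mu^C_{p-1})=p$ and $\operatorname{lo}(\sigma^{C'}_{p'})=\operatorname{lo}(\mu^{C'}_{p'})=p'-1$. ◀

We now build an instance of Sat-POT for the fixed guess. It has a variable for every marker. For every two markers, we add the constraint, $<$ or $\parallel$, that they satisfy in $\Pi$.

To create a variable $v$ *on the chain* $C$, we add the constraints $(\mu_0^C<v)$, $(v<\mu_R^C)$, and $(v\lessgtr\mu_p^C)$ for $0<p<R$. In any satisfying assignment there is a unique $p\in[R]$ with $\mu^C_{p-1}<v<\mu^C_p$. We call it $\operatorname{pos}(v)$.

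The remaining variables and constraints are as follows.

- For each token $a$, create $\hat x_a$ on $X_{\kappa(a)}$, $\hat z_a$ on $Z_{d_a}$, and $\hat y_a$ on $Y_{\kappa(a)}$. Add $(\hat x_a<\hat z_a)$ and $(\hat z_a<\hat y_a)$.
- Add $(\hat x_a\lessgtr\hat x_{a'})$ for $aa'\in E_1$, and $(\hat y_a\lessgtr\hat y_{a'})$ for $aa'\in E_2$.
- For each $p\in[R]$, create $b_p$ on $X_0$ and $b'_p$ on $Y_0$. Force each to have position $p$ by two constraints of the form $<$. Add $(\hat x_a\lessgtr b_p)$ if $p\notin\Lambda_a$, and $(\hat y_a\lessgtr b'_p)$ if $p\notin\Lambda_a+d_a$.

▶ **Lemma 13.** *This instance is satisfiable if and only if the guess has a solution.*

**Proof.** Take a satisfying assignment into any poset. The markers are ordered exactly as in $\Pi$. Suppose that $v<v'$, where $v$ and $v'$ are on distinct chains $C$ and $C'$. Then
$$\mu^C_{\operatorname{pos}(v)-1}<v<v'<\mu^{C'}_{\operatorname{pos}(v')},$$
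so (3) gives $\operatorname{pos}(v')>\operatorname{pos}(v)+\delta(C,C')$.

Put $x_a=\operatorname{pos}(\hat x_a)$ and $y_a=\operatorname{pos}(\hat y_a)$. The first group of constraints gives
$$y_a\ge\operatorname{pos}(\hat z_a)+d_a\ge x_a+d_a.$$
Each constraint $\lessgtr$ listed in the other two groups joins variables on distinct chains with delay zero in both directions. It therefore forces their positions to differ. This gives (2) and the rest of (1).

Conversely, take a solution. We map the variables into $\Pi$, sending each marker to itself. Send $\hat x_a$, $\hat z_a$ and $\hat y_a$ to the slots numbered $x_a$, $x_a$ and $y_a$ of their chains. Send $b_p$ and $b'_p$ to the slots numbered $p$ of their chains. The constraints involving markers hold by construction, and the others hold by (1), (2) and (3). ◀

**Proof of Theorem 9.** Each instance can be built in polynomial time, and it has
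$$n=O(N/w)+O((q+R)R)=O(N/\log N)$$
variables. By Lemmas 11 and 13, $G$ is 3-colorable if and only if one of $2^{O(N/\log N)}$ such instances is satisfiable. A $2^{o(n\log n)}$-time algorithm would decide all of them in $2^{o(N)}$ time, contrary to Lemma 1. ◀

## 5 A Barrier for Max-PA

In Max-Diff(3), we are given $n$ variables over $\mathbb Z_3$ and a set of equations $y-x\equiv c\pmod 3$, and we want to satisfy as many as possible. The fastest algorithm that we know is that of Williams [18] for general binary constraints. Its base is $3^{\omega/3}\ge3^{2/3}>2.08$.

▶ **Proposition 14.** *If Max-PA with polynomially bounded weights can be solved in $O^*(\gamma^n)$ time, then so can Max-Diff(3).*

**Proof.** For $x,y\in\{0,1,2\}$, a check of the nine cases gives
$$[\,y-x\equiv1\,]=x-y+2[x<y]-[y<x],\tag{4}$$
where $[\cdot]$ is the indicator of a condition. Equations with $c=2$ are handled by exchanging $x$ and $y$. Equations with $c=0$ are constraints $(x=y)$.

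Add three variables $a_0,a_1,a_2$. In (4), replace each linear term $v\in\{x,y\}$ by $[a_0<v]+[a_1<v]$. For $m$ equations, we obtain signed constraints of total absolute weight at most $7m$.

Let $W=7m+1$. Add $(v=a_j)$ with weight $W$ for every original variable $v$ and every $j$. Add $(a_0<a_1)$ and $(a_1<a_2)$ with weight $(3n+1)W$. Every optimal assignment has $a_0<a_1<a_2$ and makes each original variable equal to some $a_j$. On such assignments, the objective is a constant plus the number of satisfied equations.

Finally, replace each constraint $(x<y)$ of weight $-t<0$ by $(y\le x)$ of weight $t$. This changes the objective by a constant. The resulting instance has $n+3$ variables and polynomially bounded positive weights. ◀
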